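# On the Approximability of Robust Spanning Trees and Matroid Bases by Small Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what is gained in the robust spanning tree problem with interval data (RSTID) by choosing at random among a few trees. It gives a deterministic algorithm, polynomial in the input size and in $K$, that finds $K$ spanning trees whose average cost has robust deviation at most
$$\alpha_K=1+\frac{2}{K+2\sqrt K-1}$$
times that of the best single tree. Two trees thus give a factor below $1.523$, and $\lceil 2/\varepsilon\rceil$ trees give $1+\varepsilon$. The algorithm works for every matroid, and in that generality it is nearly optimal, even when all intervals are $[0,1]$. (1) With an independence oracle, every factor below $\max\{1+1/K,\ 1+2/(K+\sqrt{8K})\}$ requires exponentially many queries. (2) Under the Unique Games Conjecture, every factor below $1+1/(2K-1)$ is NP-hard on gammoids and, under randomized reductions, on binary matroids. For $K=1$, this says that the factor 2 of the midpoint algorithm is optimal on these two classes. The lower bounds do not apply to graphic matroids.

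**Keywords:** Robust spanning tree, interval data, central tree, randomization, matroid, hardness of approximation.

## 1 Introduction

A network must often be designed when only an interval is known for the cost of each link. The *robust deviation*, or minmax regret, criterion of Kouvelis and Yu [17] compares a design with the best design in hindsight and guards against the costs that make the difference largest. For spanning trees, this gives the RSTID problem [24]. Aron and Van Hentenryck [1] and Averbakh and Lebedev [2] proved that it is NP-hard. The proof in [1] identifies the case where all intervals are $[0,1]$ with the central tree problem of Deo [7]. That paper also observes that the difficulty has a topological side and a numerical side, and that algorithms should take both into account.

Later work turned to approximation. Kasperski and Zieliński [12] showed that a solution which is optimal for the interval midpoints is within a factor 2 of the optimum. The central tree problem has no approximation scheme unless P = NP [18], and the best lower bound we know of is about $1.0025$ [13]. The largest lower bound in [13] is $4/3$, for the assignment problem under the Unique Games Conjecture.

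Randomization offers a way around these results. Mastin, Jaillet and Chin [19] showed that the probability distribution with the least worst-case expected deviation can be computed in polynomial time. It is at least as good as the best single tree, but it may use about as many trees as the graph has edges. Buchheim and Kurtz [4] found a similar phenomenon for absolute robustness. One tree therefore gives the factor 2, and an unbounded number of trees gives the factor 1. A network that alternates between trees, or shares its traffic among them, can maintain only a few. We know of no earlier guarantee below 2 for a fixed number of trees.

This paper shows that a fixed number is enough to come arbitrarily close to the optimum. Theorem 4.3 constructs $K$ equally likely trees whose expected deviation, in every scenario, is at most $\alpha_K$ times the optimum of the RSTID problem. The guarantee depends neither on the graph nor on the intervals. One coin flip gives $1.523$ and two give $9/7$. Ten give less than $1.002$, which no polynomial algorithm can guarantee with a single tree unless P = NP.

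The optimal distribution of [19] cannot serve as the benchmark in such a proof, since any fixed number of trees may be worse than it by a factor close to 2 (Proposition 3.3). We use a stronger relaxation. It extends the identity of [1] to arbitrary intervals by placing a fractional central tree problem at every cost level.

The algorithm works for all matroids, and the paper proves nearly matching lower bounds in that setting. They hold even if the best of the $K$ bases may be selected after the costs are revealed. The table gives rounded values.

| $K$ | 1 | 2 | 4 | 16 | $K\to\infty$ |
|---|---|---|---|---|---|
| Algorithm, all matroids (Theorem 4.3) | 2 | 1.523 | 1.286 | 1.087 | $1+(2-o(1))/K$ |
| Lower bound, oracle model (Theorem 6.1) | 2 | 1.5 | 1.25 | 1.073 | $1+(2-o(1))/K$ |
| Unique Games hardness, gammoids and binary matroids (Theorem 5.1) | 2 | 1.333 | 1.142 | 1.032 | $1+1/(2K-1)$ |

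The column $K=1$ concerns the classical problem, with no randomization. It shows that the midpoint algorithm is optimal for matroids.

Section 2 defines the problem and its lotteries. Section 3 derives the relaxation from central trees, and Section 4 rounds it. Section 5 proves hardness for explicitly given matroids, Section 6 treats the oracle model, and Section 7 lists what remains open.

## 2 The RSTID Problem and Its Lotteries

Let $M$ be a matroid with rank function $r$ on a set $E$ of $m$ elements, given by an independence oracle. For the RSTID problem, $E$ is the edge set of a connected graph, the bases are the spanning trees, and $r(Z)$ is the size of a largest forest in $Z$. We identify a set with its incidence vector and write $x(Z)=\sum_{e\in Z}x_e$. The convex hull of the bases is
$$P=\{x\ge 0:\ x(Z)\le r(Z)\text{ for all }Z\subseteq E,\ x(E)=r(E)\}.$$

Every element $e$ has a rational cost interval $[\underline c_e,\overline c_e]$. A **scenario** is a vector $s$ with $s_e\in[\underline c_e,\overline c_e]$ for all $e$, and $opt(s)$ is the least cost of a basis under $s$. The **robust deviation** of $x\in P$ is
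$$\Delta(x)=\max_s\,\big(s\cdot x-opt(s)\big).$$
We write $OPT$ for the minimum of $\Delta(T)$ over all bases $T$.

A **$K$-lottery** is a sequence of bases $T_1,\dots,T_K$, not necessarily distinct, one of which is drawn uniformly at random. The scenario may depend on the sequence but not on the draw. The worst-case expected deviation is therefore $\Delta\big((T_1+\dots+T_K)/K\big)$.

The lower bounds use a more lenient measure, the **hindsight deviation**
$$\Gamma(T_1,\dots,T_K)=\max_s\,\big(\min_i s\cdot T_i-opt(s)\big).$$
It is at most $\Delta(x)$ for every convex combination $x$ of the $T_i$, and $\Gamma(T)=\Delta(T)$.

An instance is **zero-one** if all its intervals are $[0,1]$.

**Lemma 2.1.** *In a zero-one instance, $\Gamma(T_1,\dots,T_K)\ge\min_i|Y\setminus T_i|$ for every basis $Y$. In particular, $\Gamma(T_1,\dots,T_K)\ge r(E\setminus\bigcup_iT_i)$.*

*Proof.* Give cost 0 to the elements of $Y$ and cost 1 to the others. Then $opt(s)=0$, and $T_i$ costs $|T_i\setminus Y|=|Y\setminus T_i|$. For the second claim, let $Y$ extend a largest independent subset of $E\setminus\bigcup_iT_i$. □

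We need the following standard facts. The first two are due to Edmonds, and the third rests on the ellipsoid method.

**Lemma 2.2 ([22, 10]).** *Let $K$ be a positive integer, and let $Q$ be the intersection of $KP$ with a box that has integer bounds.*

1. *The vertices of $Q$ are integral.*
2. *Every integer point of $KP$ is a sum of $K$ bases, which can be found in time polynomial in $m$ and $K$.*
3. *The separation problems for $P$ and $Q$ can be solved in polynomial time, and a rational point of $Q$ can be written in polynomial time as a convex combination of at most $m+1$ vertices.*

## 3 Central Trees at Every Cost Level

A **central tree** is a spanning tree $T$ that minimizes the rank $r(E\setminus T)$ of its complement. Equivalently, it minimizes the largest distance $|Y\setminus T|$ to another spanning tree $Y$ [7]. Finding one is NP-hard [3], although two maximally distant trees can be found in polynomial time [16]. A **central basis** of a matroid is defined in the same way. The identity behind the main theorem of [1] is that, in a zero-one instance,
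$$\Delta(T)=r(E\setminus T).\tag{1}$$

To extend (1), we use the familiar expression of the cost of a minimum spanning tree as an integral over cost levels (see, e.g., [6]). For a real number $t$, let
$$A_t=\{e:\overline c_e\le t\},\qquad B_t=\{e:\underline c_e\le t\}.$$
For $x\in P$, define the **level deviation** $\rho_t$ and its integral $\Psi$ by
$$\rho_t(x)=\max_{A_t\subseteq Z\subseteq B_t}\big(r(Z)-x(Z)\big),\qquad \Psi(x)=\int_{-\infty}^{\infty}\rho_t(x)\,dt.$$
The integrand is constant between consecutive interval endpoints and vanishes outside their range. Hence $\Psi$ is a sum of fewer than $2m$ terms.

**Lemma 3.1.** *We have $\Delta(x)\le\Psi(x)$ for every $x\in P$. For every basis $T$,*
$$\Delta(T)=\Psi(T)=\int_{-\infty}^\infty\Big(r\big(A_t\cup(B_t\setminus T)\big)-|T\cap A_t|\Big)\,dt.$$

*Proof.* Let $s$ be a scenario, let $Z_t=\{e:s_e\le t\}$, and let $t_0$ be the largest upper endpoint. For every $x\in P$,
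$$s\cdot x=t_0\,r(E)-\int_{-\infty}^{t_0}x(Z_t)\,dt.$$
The greedy basis for $s$ is optimal and has $r(Z_t)$ elements in each $Z_t$. Subtracting its cost gives
$$s\cdot x-opt(s)=\int_{-\infty}^{\infty}\big(r(Z_t)-x(Z_t)\big)\,dt.\tag{2}$$
Since $A_t\subseteq Z_t\subseteq B_t$, the first claim follows.

Now let $T$ be a basis. The quantity $r(Z)-|T\cap Z|$ cannot decrease when an element outside $T$ is added to $Z$, and it cannot increase when an element of $T$ is added. The maximum in $\rho_t(T)$ is therefore attained at $Z=A_t\cup(B_t\setminus T)$. These are the sets $Z_t$ of a single scenario, the one with upper bounds on $T$ and lower bounds elsewhere. By (2), $\Delta(T)\ge\Psi(T)$. □

The scenario in this proof is the worst-case scenario of [24]. In a zero-one instance, the lemma gives (1) for every matroid.

Let $\mathcal Y_t$ be the family of bases of the minor obtained by restricting $M$ to $B_t$ and contracting $A_t$. That is, $Y\in\mathcal Y_t$ if $Y\subseteq B_t\setminus A_t$, $|Y|=r(B_t)-r(A_t)$ and $r(A_t\cup Y)=r(B_t)$.

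**Lemma 3.2.** *For every $x\in P$,*
$$\rho_t(x)=\max_{Y\in\mathcal Y_t}\big(r(B_t)-x(A_t)-x(Y)\big).\tag{3}$$
*A point $x^*$ minimizing $\Psi$ over $P$ can be found in polynomial time, and $\Psi(x^*)\le OPT$.*

*Proof.* Take a set $Z$ attaining $\rho_t(x)$. As long as possible, remove an element of $Z\setminus A_t$ whose removal preserves the rank. Then, as long as possible, add an element of $B_t$ that increases the rank. Since $0\le x_e\le1$, neither step decreases $r(Z)-x(Z)$. The final set is $A_t\cup Y$ for some $Y\in\mathcal Y_t$, which proves (3).

Minimizing $\Psi$ is thus a linear program in $x$ and one extra variable for each term of $\Psi$. That variable is bounded below by each of the linear functions in (3). The greedy algorithm minimizes $x(Y)$ over $\mathcal Y_t$, so it separates these constraints, and the ellipsoid method [10] solves the program. Finally, $\Psi(x^*)\le\Psi(T)=\Delta(T)$ for every basis $T$. □

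The bound $\Psi(x^*)$ is at least the bound $\min_{x\in P}\Delta(x)$ of [19, 9]. The next example shows why a stronger bound is needed.

**Proposition 3.3.** *For every $K$ and every integer $N>2K$, there is an RSTID instance in which $\min_{x\in P}\Delta(x)<1$, while any $K$ spanning trees have hindsight deviation at least $2-(2K+1)/N$.*

*Proof.* Take a ladder with $N$ rungs. Each rung has the interval $[0,1]$, and each of the $2N-2$ rail edges has the fixed cost $1/N$.

Let $x$ consist of all rail edges and a fraction $1/N$ of each rung. In any scenario, the cost of $x$ exceeds that of a tree with $j$ rungs by at most $(N-j)/N+(j-1)/N<1$.

Given $K$ trees, mark two rungs of each, or one if the tree has only one. Give cost 1 to the marked rungs and cost 0 to the other rungs. The unmarked rungs, completed by rail edges, form a tree of cost at most $(N-1+2K)/N$. A given tree with one rung costs $3-2/N$, and one with more rungs costs at least $2+(N-1)/N$. Subtracting gives the claim. □

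## 4 Lotteries over K Trees

We round $x^*$ to a vector of multiples of $1/K$ without changing its expectation. The adversary sees the rounded vector and can exploit the rounding errors. The next lemma bounds the gain from one element.

**Lemma 4.1.** *Let $K$ be a positive integer, let $x,y\in[0,1]$, and put $f=Kx-\lfloor Kx\rfloor$ and $\mu=\min\{fy,\ (1-f)(1-y)\}$. Then*
$$(K+2\sqrt K-1)\,\mu\le K(x+y-2xy).$$

*Proof.* The right-hand side is nonnegative, so assume $\mu>0$. Then $0<f<1$ and $0<y<1$. Replacing $(x,y)$ by $(1-x,1-y)$ turns $f$ into $1-f$ and preserves both sides, so we may assume $y\le1/2$.

We have $Kx\ge f\ge\mu/y$. Moreover,
$$\mu\le(1-y)\cdot fy+y\cdot(1-f)(1-y)=y(1-y),$$
so $y\ge\mu/(1-y)$. It follows that
$$K(x+y-2xy)=Ky+Kx(1-2y)\ge\mu\Big(\frac K{1-y}+\frac1y-2\Big).$$
By the Cauchy–Schwarz inequality, $K/(1-y)+1/y\ge(\sqrt K+1)^2$. □

The following rounding lemma assumes nothing about the correlations between elements. This allows one rounding to serve all cost levels.

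**Lemma 4.2.** *Let $x\in P$. Let $z$ be a random integer point of $KP$ with $\mathbb E z=Kx$ and $\lfloor Kx_e\rfloor\le z_e\le\lceil Kx_e\rceil$ for all $e$. Then, for every $t$,*
$$\mathbb E\,\rho_t(z/K)\le\alpha_K\,\rho_t(x).$$

*Proof.* Write $A=A_t$ and $B=B_t$. All sums range over $e\in B\setminus A$. For each value of $z$, choose $Y\in\mathcal Y_t$ attaining the maximum in (3) for $z/K$. Let $y=\mathbb EY$ and
$$g=r(B)-x(A)-\sum x_ey_e.$$
This is the expectation of $r(B)-x(A)-x(Y)$, so $g\le\rho_t(x)$ by (3).

Since $\sum y_e=r(B)-r(A)$, we can write $g$ in two ways:
$$g=\big(r(A)-x(A)\big)+\sum y_e(1-x_e)=\big(r(B)-x(B)\big)+\sum x_e(1-y_e).$$
Both $r(A)-x(A)$ and $r(B)-x(B)$ are nonnegative because $x\in P$. Adding the two expressions gives
$$\sum(x_e+y_e-2x_ey_e)\le2g.\tag{4}$$

Let $w_e=Kx_e-z_e$. Since $\mathbb E z(A)=Kx(A)$, the choice of $Y$ gives
$$\mathbb E\,\rho_t(z/K)=g+\frac1K\sum\mathbb E[w_eY_e].\tag{5}$$
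Let $f_e$ be the fractional part of $Kx_e$. The variable $w_e$ has mean zero and lies in $[f_e-1,f_e]$. Hence
$$\mathbb E[w_eY_e]\le f_ey_e\qquad\text{and}\qquad\mathbb E[w_eY_e]=\mathbb E[-w_e(1-Y_e)]\le(1-f_e)(1-y_e).$$
Applying Lemma 4.1 to each term of (5), and then using (4), we obtain
$$\mathbb E\,\rho_t(z/K)\le g+\frac{2g}{K+2\sqrt K-1}=\alpha_Kg\le\alpha_K\rho_t(x).\qquad\square$$

We can now prove the main result.

**Theorem 4.3.** *For every matroid with interval costs and every $K\ge1$, a deterministic algorithm finds, in time polynomial in $K$ and the input size, bases $T_1,\dots,T_K$ such that*
$$\frac1K\sum_{i=1}^K s\cdot T_i-opt(s)\ \le\ \Big(1+\frac2{K+2\sqrt K-1}\Big)\,OPT\qquad\text{for every scenario }s.$$

*Proof.* Compute $x^*$ by Lemma 3.2, and let
$$Q=\{z\in KP:\ \lfloor Kx^*_e\rfloor\le z_e\le\lceil Kx^*_e\rceil\text{ for all }e\}.$$
By Lemma 2.2, write $Kx^*$ as a convex combination of at most $m+1$ integer points of $Q$. This combination defines a random point to which Lemma 4.2 applies. Integrating over $t$ gives $\mathbb E\,\Psi(z/K)\le\alpha_K\Psi(x^*)$.

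Evaluate $\Psi(z/K)$ at each of these points by (3), and keep the best point $z$. By Lemma 2.2, write $z=T_1+\dots+T_K$. Lemmas 3.1 and 3.2 give
$$\Delta(z/K)\le\Psi(z/K)\le\alpha_K\Psi(x^*)\le\alpha_K\,OPT.\qquad\square$$

**Corollary 4.4.** *For every RSTID instance, a 2-lottery with robust deviation at most $1.523\,OPT$ can be found in polynomial time. For every $\varepsilon>0$, a $\lceil2/\varepsilon\rceil$-lottery with robust deviation at most $(1+\varepsilon)\,OPT$ can be found in time polynomial in $1/\varepsilon$ and the input size.*

## 5 The Zero-One Problem on Gammoids and Binary Matroids

This section shows that an error of order $1/K$ cannot be avoided on explicitly given matroids.

**Theorem 5.1.** *Assume the Unique Games Conjecture. Fix $K\ge1$ and $\beta<1+1/(2K-1)$. Consider the task of finding, in a zero-one instance, $K$ bases with hindsight deviation at most $\beta\cdot OPT$.*

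1. *On gammoids given by a network, the task has no polynomial algorithm unless P = NP.*
2. *On binary matroids given by a matrix, it has no polynomial algorithm unless NP ⊆ BPP.*

A **unique game** has a set of variables, a label set $\{1,\dots,R\}$, and a multiset of constraints $(v,w,\pi)$. Here $v\ne w$ are variables and $\pi$ is a permutation of the labels. A labeling $\ell$ satisfies the constraint if $\pi(\ell(v))=\ell(w)$. The **value** of the game is the largest fraction of constraints satisfied by a labeling.

The **Unique Games Conjecture** [14] states that for every small $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof is given in the recent preprint [21]. We keep it as an explicit hypothesis.

We also use Friedgut's junta theorem for product spaces. Let $\Omega=\{0,\dots,q-1\}^R$, with the uniform measure. The **total influence** of $f:\Omega\to\{0,1\}$ is $I(f)=\sum_i\Pr[f(\omega)\ne f(\omega^{(i)})]$, where $\omega^{(i)}$ is $\omega$ with coordinate $i$ redrawn uniformly.

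**Lemma 5.2 ([8]; see also [20, Chapter 10]).** *For all integers $q,N\ge2$ there is an integer $J=J(q,N)$, independent of $R$, with the following property. Every $f:\Omega\to\{0,1\}$ with $I(f)\le N^2$ agrees, outside a set of measure at most $1/N$, with a $\{0,1\}$-valued function of at most $J$ coordinates.*

Our matroids come from **supply networks**. Such a network is a directed graph with integer arc capacities. Each node $u$ has an integer supply $b_u$ and a set $E_u$ of at least $b_u$ customers. The customers are the elements of the matroid. A set of customers is independent if some flow delivers one unit to each of them without exceeding the supplies or the capacities.

This matroid is a gammoid, and its rank is the total supply. For a node set $U$, let $E_U$ be the set of its customers and $in(U)$ the capacity of the arcs entering $U$. By the max-flow min-cut theorem,
$$r(X)=\min_U\big(b(U)+in(U)+|X\setminus E_U|\big).\tag{6}$$

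The reduction uses one copy of $\Omega$ for each variable and decodes labels by the junta theorem, as in [5, 15]. Its point is the following. A good labeling yields a cut that can be crossed in one direction but hardly in the other. Without a good labeling, every small cut is close to one that has the same capacity in both directions.

Let $q=2K$ and let $N$ be a large constant. Put $J=J(q,N)$ and $\zeta=1/(NJ)^2$. Take a unique game with $C$ constraints, in which variable $v$ occurs $d_v\ge1$ times. The nodes of the network are the pairs $(v,\omega)$ with $\omega\in\Omega$, and the nodes with the same $v$ form a **block**. Node $(v,\omega)$ has supply $Nd_v$ and $qNd_v$ customers. There are three kinds of arcs.

- A **light** arc of capacity $d_v$ goes from $(v,\omega)$ to $(v,\omega')$ whenever $\omega$ and $\omega'$ differ in exactly one coordinate.
- A **heavy** arc of capacity $Nd_v$ goes from $(v,\omega)$ to $(v,\omega')$ whenever $\omega'$ arises from $\omega$ by changing one nonzero coordinate to 0.
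- For each constraint $(v,w,\pi)$ and each $\omega$, two opposite **cross** arcs of capacity $N^2$ join $(v,\omega)$ and $(w,\omega^\pi)$, where $\omega^\pi_{\pi(i)}=\omega_i$.

The network has polynomial size, even with its numbers written in unary. Its matroid has rank $n=2NCq^R$.

**Lemma 5.3.** *If the game has value at least $1-\zeta$, then some basis $T$ satisfies $r(E\setminus T)\le(1-1/q+2/N)\,n$.*

*Proof.* Let $\ell$ be an optimal labeling, and let $U=\{(v,\omega):\omega_{\ell(v)}\ne0\}$. Each node $(v,\omega)\in U$ sends its whole supply along the heavy arc that changes coordinate $\ell(v)$ to 0. Each node $(v,\omega)\notin U$ then holds $qNd_v$ units, one for each of its customers. Hence $T=E\setminus E_U$ is a basis.

By (6), $r(E\setminus T)\le b(U)+in(U)$, and $b(U)=(1-1/q)n$. No heavy arc enters $U$. Fewer than $q^R$ light arcs enter $U$ in each block, so their total capacity is at most $n/N$. A cross arc can enter $U$ only if its constraint is violated. Such arcs have total capacity at most $\zeta Cq^RN^2\le n/N$. □

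**Lemma 5.4.** *If the game has value at most $\zeta$, then any $K$ bases satisfy $r(E\setminus\bigcup_iT_i)\ge(1-4q/N)\,n$.*

*Proof.* Let $X=E\setminus\bigcup_iT_i$ and $\Phi(U)=b(U)+in(U)+|X\setminus E_U|$.

We first show that $\Phi(U)\ge n$ when $U$ is a union of blocks. Let $\bar U$ be its complement. Only cross arcs join $U$ and $\bar U$, so $in(\bar U)=in(U)$. Each $T_i$ therefore has at most $b(\bar U)+in(U)$ elements in $E_{\bar U}$. Since $|E_{\bar U}|=2K\,b(\bar U)$,
$$|X\setminus E_U|\ge\max\big\{0,\ K\big(b(\bar U)-in(U)\big)\big\}\ge b(\bar U)-in(U).$$
Thus $\Phi(U)\ge b(U)+b(\bar U)=n$.

Now let $U$ attain the minimum in (6), so that $in(U)\le\Phi(U)=r(X)\le n$. Let $f_v:\Omega\to\{0,1\}$ be the indicator of $U$ in block $v$. Write $a_v$ for its mean and put $\sigma_v=a_v(1-a_v)$. For a constraint $c=(v,w,\pi)$, let $\delta_c=\Pr[f_v(\omega)\ne f_w(\omega^\pi)]$. Expectations over $c$ are uniform, and expectations over $v$ use weights proportional to $d_v$.

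The light arcs entering $U$ have capacity $\sum_vd_vq^{R+1}I(f_v)/2$. The cross arcs entering $U$ have capacity $N^2q^R\sum_c\delta_c$. Both amounts are at most $n$, so
$$\mathbb E_vI(f_v)\le N,\qquad\mathbb E_c\delta_c\le2/N.\tag{7}$$

We next show that $\mathbb E_v\sigma_v\le4/N$. Call $v$ *good* if $I(f_v)\le N^2$. By (7) and Markov's inequality, at most a fraction $2/N$ of the constraints contain a variable that is not good. For a good $v$, let $g_v$ be the function given by Lemma 5.2, and let $J_v$ be a nonempty set of at most $J$ coordinates that determine it. For the other variables, let $J_v=\{1\}$.

Call a constraint $(v,w,\pi)$ *aligned* if $\pi(J_v)$ meets $J_w$. Drawing each label $\ell(v)$ independently and uniformly from $J_v$ satisfies an aligned constraint with probability at least $1/J^2$. So the aligned constraints form a fraction at most $J^2\zeta\le1/N$.

Consider a constraint $c=(v,w,\pi)$ that is not aligned and whose variables are both good. The random variables $g_v(\omega)$ and $g_w(\omega^\pi)$ are independent. If their means are $p$ and $p'$, they differ with probability
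$$p(1-p')+p'(1-p)\ge p(1-p)+p'(1-p')\ge\sigma_v+\sigma_w-2/N.$$
They also differ with probability at most $\delta_c+2/N$. Hence $\sigma_v+\sigma_w\le\delta_c+4/N$. The remaining constraints form a fraction at most $3/N$, and they satisfy $\sigma_v+\sigma_w\le1/2$. By (7),
$$2\,\mathbb E_v\sigma_v=\mathbb E_c(\sigma_v+\sigma_w)\le\frac2N+\frac4N+\frac3{2N}\le\frac8N.$$

Finally, we round $U$ to a union of blocks. Draw $\theta$ uniformly from $[0,1]$, and let $U_\theta$ be the union of the blocks with $a_v>\theta$. Since $|a_v-a_w|\le\delta_c$ for every constraint $c=(v,w,\pi)$,
$$\mathbb E\,in(U_\theta)=N^2q^R\sum_c|a_v-a_w|\le in(U).$$
Also $\mathbb E\,b(U_\theta)=b(U)$, and $\mathbb E\,|E_U\setminus E_{U_\theta}|=qn\,\mathbb E_v\sigma_v\le4qn/N$. By the first part of the proof,
$$n\le\mathbb E\,\Phi(U_\theta)\le\Phi(U)+4qn/N=r(X)+4qn/N.\qquad\square$$

To pass to binary matroids, we replace the routing at each node by random linear combinations, in the spirit of network coding [11].

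**Lemma 5.5.** *Consider a supply network with $\nu$ nodes, and let $m'$ be its number of customers plus its total arc capacity. Put $d=\lceil\sqrt{m'+2\nu+5}\,\rceil$. In randomized time polynomial in $m'$ and $\nu$, one can construct a binary matroid on the customers whose rank function $r'$ satisfies, with probability at least $7/8$,*
$$|r'(X)-r(X)|\le\nu d\qquad\text{for all }X\subseteq E.$$

*Proof.* Take a vector space over $GF(2)$ with $b_u$ coordinates for each node $u$ and, for each arc, as many coordinates as its capacity. Let $V_u$ be spanned by the coordinates of $u$ and of the arcs incident with $u$. Let $V_U=\sum_{u\in U}V_u$.

Place at $u$ a set $F_u$ of auxiliary elements, as many as the total capacity leaving $u$, and let $F=\bigcup_uF_u$. Then
$$\dim V_U=b(U)+in(U)+\sum_{u\in U}|F_u|.$$
Assign to every element of $E_u\cup F_u$ an independent uniform vector of $V_u$. For $Z\subseteq E\cup F$, let $Z_u$ be its part at $u$, and define
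$$\hat r(Z)=\min_U\Big(\dim V_U+\sum_{u\notin U}|Z_u|\Big).$$
The linear rank of $Z$ is at most $\hat r(Z)$. By (6), $\hat r(X\cup F)=|F|+r(X)$ for every $X\subseteq E$.

For a lower bound on the linear rank, we use the fact that a uniform $k\times k'$ binary matrix has rank at most $\min\{k,k'\}-d$ with probability at most $4\cdot2^{-d^2}$. Indeed, assume $k\le k'$. There are at most $4\cdot2^{d(k-d)}$ subspaces of dimension $d$ in $GF(2)^k$, and each lies in the left kernel with probability $2^{-dk'}$.

Number the nodes $1,\dots,\nu$. For $U\subseteq\{j+1,\dots,\nu\}$, let $h_j(U)$ be the dimension of the span of $V_U$ and $Z_1,\dots,Z_j$. Condition on the vectors at the nodes before $j$. Modulo the span of $V_U$ and $Z_1,\dots,Z_{j-1}$, the vectors of $Z_j$ are independent and uniform in a space of dimension $h_{j-1}(U\cup\{j\})-h_{j-1}(U)$. Hence
$$h_j(U)\ge\min\big\{h_{j-1}(U)+|Z_j|,\ h_{j-1}(U\cup\{j\})\big\}-d,$$
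except with probability $4\cdot2^{-d^2}$. There are at most $2^{m'+2\nu}$ triples $(Z,j,U)$, so all these inequalities hold with probability at least $7/8$. Applying them for $j=\nu,\dots,1$ shows that the linear rank $h_\nu(\emptyset)$ of $Z$ is at least $\hat r(Z)-\nu d$.

Now contract $F$. Then $r'(X)$ is the linear rank of $X\cup F$ minus that of $F$, and so it is within $\nu d$ of $r(X)$. □

*Proof of Theorem 5.1.* Since $\beta<q/(q-1)$, we can choose $N$ so large that
$$\beta\Big(1-\frac1q+\frac4N\Big)<1-\frac{4q+K+1}N.\tag{8}$$

For part 1, run the supposed algorithm on the gammoid constructed above and compute $r(E\setminus\bigcup_iT_i)$. If the game has value at least $1-\zeta$, this rank is at most $\beta(1-1/q+2/N)n$, by Lemma 2.1, identity (1) and Lemma 5.3. If the value is at most $\zeta$, the rank is at least $(1-4q/N)n$ by Lemma 5.4. By (8), this distinguishes the two cases.

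For part 2, first repeat every constraint $L$ times. This preserves $\nu$ and the value of the game, and it multiplies $m'$ and $n$ by $L$. Since $d$ grows only like $\sqrt L$, a polynomially large $L$ gives $\nu d\le n/N$. Let $M'$ be the binary matroid of Lemma 5.5, and assume that its rank function is within $n/N$ of $r$.

Deleting at most $n/N$ elements from a basis of either matroid makes it independent in the other. So every basis of one matroid is contained, apart from at most $n/N$ elements, in a basis of the other. If the game has value at least $1-\zeta$, Lemma 5.3 therefore gives a basis $T'$ of $M'$ with
$$r'(E\setminus T')\le(1-1/q+4/N)\,n.$$
If the value is at most $\zeta$, Lemma 5.4 shows that any $K$ bases of $M'$ satisfy
$$r'\Big(E\setminus\bigcup_iT'_i\Big)\ge\big(1-(4q+K+1)/N\big)\,n.$$
By (8), the same test, applied to $M'$, is correct with probability at least $7/8$. □

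Taking $K=1$ determines the approximability of the classical problem on these matroids.

**Corollary 5.6.** *Assume the Unique Games Conjecture. For every $\varepsilon>0$, it is NP-hard to approximate the central basis problem, and hence the robust basis problem with interval data, within $2-\varepsilon$ on gammoids. The same holds on binary matroids under randomized reductions.*

## 6 The Zero-One Problem in the Oracle Model

The algorithm of Section 4 sees the matroid only through an independence oracle. In this model, the constant 2 in $\alpha_K=1+(2-o(1))/K$ is best possible, with no complexity assumption. The proof hides a random set of small rank, a method used for submodular functions by Svitkina and Fleischer [23].

**Theorem 6.1.** *Fix $K\ge1$ and*
$$\beta<\max\Big\{1+\frac1K,\ 1+\frac2{K+\sqrt{8K}}\Big\}.$$
*Suppose that a randomized algorithm returns on every zero-one instance, with probability at least $1/2$, $K$ bases with hindsight deviation at most $\beta\cdot OPT$. Then, for infinitely many $m$, it makes $2^{\Omega(m)}$ independence queries in the worst case.*

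*Proof.* We use two kinds of parameters $(h,\lambda)$:

- (a) $h=1$ and $\lambda=K+1$;
- (b) $h\in(0,1]$ is rational and $\lambda=Kh+2$.

In both cases, put $\gamma=h/\lambda\le1/2$. The ratio $(1+h)/(1+h-2\gamma)$ equals $1+1/K$ in case (a). In case (b) it equals $1+2/(K+Kh+2/h)$. For $K\ge2$, this tends to $1+2/(K+\sqrt{8K})$ as $h\to\sqrt{2/K}$. For $K=1$, the maximum in the theorem is given by case (a). We can therefore fix $(h,\lambda)$ and a rational $\varepsilon>0$ such that
$$\beta\,(1+h-2\gamma+2\varepsilon)<1+h.\tag{9}$$
Let $N$ be large and such that all sizes, supplies and capacities below are integers.

The ground set consists of two disjoint sets $D$ and $C$, each with $\lambda N$ elements. Let $M_0$ be the matroid whose bases are the sets $T$ with
$$|T|=\lambda N,\qquad hN\le|T\cap D|\le N.$$
It is the matroid of a supply network with two nodes $D$ and $C$, supplies $N$ and $(\lambda-1)N$, and one arc from $D$ to $C$ of capacity $c=(1-h)N$.

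We now define a random matroid $M$. Choose uniform subsets $D_1\subseteq D$ and $C_1\subseteq C$ of size $hN$, and let $D_2=D\setminus D_1$ and $C_2=C\setminus C_1$. These four sets are the nodes of a supply network. The supply $N$ is divided between $D_1$ and $D_2$ in the proportions $\gamma$ and $1-\gamma$. The supply $(\lambda-1)N$ is divided between $C_1$ and $C_2$ in the same proportions. The arcs are as follows.

| Arcs | Capacity of each |
|---|---|
| $D_1\to C_2$ and $D_2\to C_1$ | $\gamma c$ |
| $D_2\to C_2$ | $(1-2\gamma)c$ |
| $D_2\to D_1$ and $C_1\to C_2$ | $\lambda N$ |
| $D_1\to D_2$ and $C_2\to C_1$ | $\varepsilon N$ |

Merging $D_1$ with $D_2$ and $C_1$ with $C_2$ gives the network of $M_0$. So every independent set of $M$ is independent in $M_0$, and both matroids have rank $\lambda N$.

We first show that a fixed basis $T$ of $M_0$ is very likely to be a basis of $M$. Let
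$$\tau=N-|T\cap D|\in[0,c],\qquad e_1=|T\cap D_1|-\gamma|T\cap D|,\qquad e_2=\gamma|T\cap C|-|T\cap C_1|.$$
Send $\gamma\tau$ units along each of $D_1\to C_2$ and $D_2\to C_1$, and $(1-2\gamma)\tau$ units along $D_2\to C_2$. The two sides now hold $|T\cap D|$ and $|T\cap C|$ units, each still divided in the proportions $\gamma$ and $1-\gamma$. It remains to send a net amount $e_1$ from $D_2$ to $D_1$ and a net amount $e_2$ from $C_1$ to $C_2$. Hence $T$ is a basis of $M$ whenever $e_1,e_2\ge-\varepsilon N$. Both $e_1$ and $e_2$ have mean zero. By Hoeffding's inequality for sampling without replacement, the condition fails with probability at most $2\exp(-2\varepsilon^2N)$.

The set $T^*=D_1\cup C_2$ is a basis of $M_0$ with $e_1,e_2\ge0$, so it is always a basis of $M$. Only the two arcs of capacity $\varepsilon N$ enter $\{D_2,C_1\}$. By (1) and (6), the optimum of $M$ satisfies
$$OPT\le r(D_2\cup C_1)\le\big(1-\gamma+\gamma(\lambda-1)+2\varepsilon\big)N=(1+h-2\gamma+2\varepsilon)N.\tag{10}$$

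We next show that, for any bases $T_1,\dots,T_K$ of $M_0$, some basis $Y$ of $M_0$ satisfies
$$|Y\setminus T_i|\ge(1+h)N-2^{K+1}\qquad\text{for all }i.\tag{11}$$
Write $|T_i\cap D|=|C\setminus T_i|=h_iN$, where $h\le h_i\le1$. We claim that there is a set $Y_D\subseteq D$ of size $N$ with
$$|Y_D\cap T_i|\le(h_i-h)N/2+2^K\qquad\text{for all }i.$$
In case (a), choose $Y_D$ disjoint from all the $T_i$. In case (b), mark $hN$ elements of each $T_i\cap D$. At least $2N$ elements of $D$ are unmarked. Divide them into at most $2^K$ classes according to the bases $T_i$ that contain them. Take half of each class, rounded up, and discard any surplus over $N$. This proves the claim.

The same argument, applied to the sets $C\setminus T_i$, gives a set $O\subseteq C$ of size $N$ with $|O\setminus T_i|\le(h_i-h)N/2+2^K$ for all $i$. Then $Y=Y_D\cup(C\setminus O)$ is a basis of $M_0$, and
$$|Y\setminus T_i|=\big(N-|Y_D\cap T_i|\big)+\big(h_iN-|O\setminus T_i|\big),$$
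which gives (11).

Finally, suppose that the algorithm makes at most $S$ queries. Fix its random bits and run it on $M_0$. Extend each query that is independent in $M_0$ to a basis of $M_0$. If the output consists of $K$ bases of $M_0$, also choose $Y$ as in (11). This gives at most $S+1$ bases of $M_0$, none of which depends on $D_1$ or $C_1$. With probability at least $1-2(S+1)\exp(-2\varepsilon^2N)$, all of them are bases of $M$.

In that event, every query has the same answer in $M$ as in $M_0$, so the output on $M$ is the same. Either it does not consist of $K$ bases of $M$, or Lemma 2.1 and (11) show that its hindsight deviation is at least $(1+h)N-2^{K+1}$. For large $N$, this exceeds $\beta\cdot OPT$ by (9) and (10). Averaging over the random bits, the algorithm succeeds on the random matroid $M$ with probability at most $2(S+1)\exp(-2\varepsilon^2N)$. This must be at least $1/2$, and $m=2\lambda N$. Hence $S=2^{\Omega(m)}$. □

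## 7 Conclusion

This paper showed that the hardness of the RSTID problem can be largely overcome with a few trees. A uniform lottery over $K$ trees, computed in polynomial time, is within a factor $1+2/(K+2\sqrt K-1)$ of the best single tree. The proof combines the two aspects of the problem distinguished in [1]. The intervals determine a sequence of minors, and the rounding error is paid for by a fractional central tree objective on each minor. For matroids given by an oracle, the error term is asymptotically optimal. For a single basis, the factor 2 is optimal already on gammoids and binary matroids, under the assumptions of Theorem 5.1.

Two questions are not settled here. The exact factor for matroids is undetermined for $K\ge2$; for two bases in the oracle model it lies between $1.5$ and $1.523$. Also, the lower bounds use matroids that are not graphic. They leave room for the topology of graphs to give better factors, both for one tree and for several.

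## References

[1] I. D. Aron and P. Van Hentenryck. On the complexity of the robust spanning tree problem with interval data. *Operations Research Letters*, 32:36–40, 2004.

[2] I. Averbakh and V. Lebedev. Interval data minmax regret network optimization problems. *Discrete Applied Mathematics*, 138:289–301, 2004.

[3] S. Bezrukov, F. Kaderali, and W. Poguntke. On central spanning trees of a graph. In *Lecture Notes in Computer Science*, volume 1120. Springer, 1996.

[4] C. Buchheim and J. Kurtz. Min-max-min robust combinatorial optimization. *Mathematical Programming*, 163:1–23, 2017.

[5] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, and D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. *Computational Complexity*, 15:94–114, 2006.

[6] B. Chazelle, R. Rubinfeld, and L. Trevisan. Approximating the minimum spanning tree weight in sublinear time. *SIAM Journal on Computing*, 34:1370–1379, 2005.

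[7] N. Deo. A central tree. *IEEE Transactions on Circuit Theory*, CT-13:439–440, 1966.

[8] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18:27–35, 1998.

[9] H. Gilbert and O. Spanjaard. A double oracle approach for minmax regret optimization problems with interval data. arXiv:1602.01764, 2016.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] T. Ho, M. Médard, R. Koetter, D. Karger, M. Effros, J. Shi, and B. Leong. A random linear network coding approach to multicast. *IEEE Transactions on Information Theory*, 52:4413–4430, 2006.

[12] A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters*, 97:177–180, 2006.

[13] A. Kasperski and P. Zieliński. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

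[14] S. Khot. On the power of unique 2-prover 1-round games. In *Proc. 34th STOC*, pages 767–775, 2002.

[15] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74:335–349, 2008.

[16] G. Kishi and Y. Kajitani. Maximally distant trees and principal partition of a linear graph. *IEEE Transactions on Circuit Theory*, CT-16:323–330, 1969.

[17] P. Kouvelis and G. Yu. *Robust Discrete Optimization and Its Applications*. Kluwer, 1997.

[18] P.-H. Lee, M.-T. Tsai, and H.-L. Wang. On the complexity of finding 1-center spanning trees. In *Proc. 19th WADS*, 2025.

[19] A. Mastin, P. Jaillet, and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043, 2014.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

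[22] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[23] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40:1715–1737, 2011.

[24] H. Yaman, O. Karasan, and M. Pinar. The robust spanning tree problem with interval data. *Operations Research Letters*, 29:31–40, 2001.
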